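\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pe}{\mathcal{P}_\varepsilon}

\title{Optimal Transmission Counts for Local Event-Triggered Stabilization with an Inexact Plant Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an exact plant model and a finite-time observer, a sensor can stop transmitting after finitely many packets. This paper determines what happens when the model is inexact. The vector field and the output map are known up to a small nonparametric error, the nominal linearization is controllable and observable, and the goal is local exponential stabilization over an ideal channel with real-valued packets. For periodically sampling sensors and a non-Hurwitz linearization, the optimal worst-case number of transmissions up to time $t$ is $(1+o(1))\log t/\log r$ for plants of H\"older class $C^r$, $r>1$, and is of order $\log\log t$ for analytic and Gevrey plants. For continuously reading sensors and a linearization with two real eigenvalues, at least one of them nonnegative, it is of order $\log t$ for $C^r$ and equals $\log^*t+O(1)$ for Gevrey classes of order greater than one. In this second setting, finitely many transmissions suffice in a Denjoy--Carleman class exactly when the class is quasianalytic, and then two are enough. All counts refer to noise-free operation, and the lower bounds hold for every deterministic causal scheme. The optimal sampled scheme for $C^r$ uses linear least squares, has a minimum inter-transmission time, and is locally input-to-state stable.
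\end{abstract}

\section{Introduction}
\subsection{Background}
In model-based event-triggered control (ETC), the controller node generates the input from a prediction of the plant, and the sensor node transmits when that prediction needs correction~\cite{MA,LL,HD}. Zhu, Casau and Silvestre~\cite{ZCS} combine this architecture with hybrid controllers and finite-time convergent observers. They are motivated by the prospect of finitely many transmissions: once an exact estimate has been sent, an exact model never needs another correction.

Several works treat inexact models. Garcia and Antsaklis~\cite{GA} give triggering thresholds that tolerate model mismatch. De Persis, Postoyan and Tesi~\cite{DPT} design triggers for unknown linear plants from data. They guarantee a minimum inter-event time, and hence $O(t)$ transmissions up to time $t$. Improving the model online in order to communicate less is proposed in~\cite{ST} for linear Gaussian systems and in~\cite{HYU} with Gaussian processes. For finitely many unknown parameters, event-triggered identification can finish in finite time~\cite{KK}. In a different problem, Han, Kostina and Hassibi~\cite{HKH} show that $\Theta(\log t)$ bits are necessary and sufficient for near-optimal regret in online linear-quadratic control.

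\subsection{Motivations}
The robustness result of~\cite{ZCS} preserves practical stability under small perturbations, but gives no transmission count. It therefore leaves open whether the benefit that motivates the architecture survives a model error. Can communication still stop? If it cannot, must it continue at a positive rate? A model error differs from noise because it is a fixed function, which the sensor can learn. It differs from parametric uncertainty because the learning may never finish. To our knowledge, the optimal growth of the transmission count has not been determined for a nonparametric class of nonlinear plants.

\subsection{Challenges and approaches}
For the upper bounds, the sensor must learn a possibly unstable plant from its output while the loop is open. We alternate probing and steering, as in~\cite{ShT}, at a shrinking scale, as in the zooming quantizers of~\cite{BL}. Each packet reduces the error superlinearly, which pays for a longer silence. The sampled scheme uses inverse interpolation, a classical device in root-finding~\cite{BWW,KT}. The continuous scheme uses a form of the universal inputs of~\cite{Su,SW}.

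For the lower bounds, we alter the plant after each packet without changing any past reading. Adversaries of this kind are familiar from root-finding~\cite{BWW}. Two further difficulties arise here. A sampled sensor can calibrate itself when the state nearly returns to an earlier position. A continuous sensor can transmit at the very instant when the state passes through the target. Two counting arguments show that the adversary can prevent these events.

\subsection{Contributions}
We consider local exponential stabilization of all plants near a nominal plant with controllable and observable linearization. The channel is ideal and packets are real-valued. Theorems~\ref{thm:s} and~\ref{thm:c} give the following optimal worst-case numbers of transmissions on $[0,t]$ in the absence of noise.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Plant class & Sampled sensor & Continuous sensor\\ \hline
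H\"older $C^r$, $r>1$ & $(1+o(1))\log t/\log r$ & $\Theta(\log t)$\\
Gevrey of order $\sigma>1$ & $\Theta(\log\log t)$ & $\log^*t+O(1)$\\
Analytic & $\Theta(\log\log t)$ & at most $2$
\end{tabular}
\end{center}
The upper bounds need no condition on the eigenvalues. The sampled lower bounds require a non-Hurwitz linearization. The continuous lower bounds require two real eigenvalues, at least one of them nonnegative. Under the latter condition we also determine the order of growth for every Denjoy--Carleman class defined below. Thus an arbitrarily small model error can rule out finitely many transmissions, but in none of these classes does it force a positive transmission rate.

\section{Preliminaries \& Notation}
The Euclidean norm is $|\cdot|$, and logarithms are natural. The number of times $\log$ must be applied to $t$ to obtain a value at most $1$ is $\log^*t$. The letters $K$ (large) and $c$ (small) denote positive constants that may change between occurrences. In upper bounds they depend only on the nominal data, the function class and the decay rate. In lower bounds they may also depend on the scheme and the uncertainty radius, but never on the stage of the construction.

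Throughout, $X$ is one of the following Banach spaces of functions on a closed ball or a product of closed balls.
\begin{itemize}
\item For real $r>1$, the space $C^r$ consists of the functions whose derivatives of order $d=\lceil r\rceil-1$ are H\"older continuous with exponent $r-d$. It carries the usual norm.
\item Let $M_k=k!\,\mu_k$, where $(\mu_k)$ is nondecreasing and log-convex with $\mu_0=1$. In particular, $\mu_i\mu_j\le\mu_{i+j}$. The norm of $g$ in the Denjoy--Carleman class $C^M$ is the supremum of $|\partial_e^kg|/M_k$ over all $k\ge0$, all points and all unit directions $e$. The choice $M_k=R^k(k!)^\sigma$ with $R,\sigma\ge1$ gives the Gevrey class of order $\sigma$. Order one is the analytic case.
\end{itemize}
First derivatives of functions in $X$ are $\beta$-H\"older, where $\beta=\min\{r-1,1\}$ for $C^r$ and $\beta=1$ for $C^M$.

\begin{definition}\label{def:omega}
The flatness modulus $\omega(s)$ of $C^M$ is the supremum of $|g(t)|$ over $0<t\le s$ and $g\in C^\infty[0,t]$ such that $g^{(k)}(0)=0$ and $|g^{(k)}|\le M_k$ for all $k\ge0$.
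\end{definition}
The class is \emph{quasianalytic} if $\sum_kM_{k-1}/M_k=\infty$. By the Denjoy--Carleman theorem~\cite[Section~1.3]{Ho}, $\omega\equiv0$ in that case, and $\omega(s)>0$ for all $s>0$ otherwise. In the non-quasianalytic case put
\[
\Omega(L):=-\log\omega(e^{-L}).
\]
This function is nondecreasing. Taylor's formula gives $\omega(s)\le\mu_ks^k$ for every $k$, so $\Omega(L)/L\to\infty$. Fix $L_*>0$ such that $\Omega(L)\ge2L$ for $L\ge L_*$. Let $\Omega^*(t)$ be the least number of iterations of $\Omega$ that takes $L_*$ to a value at least $t$.

For Gevrey order $\sigma>1$, with $a=1/(\sigma-1)$, we have
\begin{equation}\label{eq:gev}
ce^{aL}\le\Omega(L)\le Ke^{aL}\qquad\text{for large }L.
\end{equation}
The first inequality follows by minimizing $\mu_ks^k$ over $k$. The second follows by rescaling the flat Gevrey function $\exp(-t^{-a})$.

We also use the Landau--Kolmogorov inequality~\cite[Chapter~2]{DL} in the following form. If $|g|\le b\le1$ and $|g^{(2n)}|\le1$ on a half-line, then $|g^{(j)}|\le Kb^{1/2}$ there for $0\le j\le n$.

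The next lemma supplies the perturbations used in the lower bounds.

\begin{lemma}\label{lem:bump}
Let $\rho>0$ be small.
\begin{enumerate}
\item[(a)] Values of modulus at most one, prescribed at $J$ points of the unit ball with mutual distances at least $\rho$, have an interpolant of norm at most $KJ\rho^{-r}$ in $C^r$, and one of norm at most $J(3/\rho)^{2J}$ in $C^M$.
\item[(b)] There is a function $\varphi(x)=\psi(|x|)\ge0$ with $\|\varphi\|_X\le1$, supported in $\{\rho/2\le|x|\le\rho\}$, such that $\int\psi\ge c\rho^{r+1}$ if $X=C^r$ and $\int\psi\ge c\,\omega(c\rho^4)^4$ if $X=C^M$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $C^r$, both claims follow by scaling a fixed smooth bump.

For (a) in $C^M$, use the polynomials $\prod_{j\ne i}|x-x_j|^2/|x_i-x_j|^2$. Along a unit-speed line through a point of the unit ball, the absolute Taylor coefficients of $|x-x_j|^2$ sum to at most $9$. The claim follows because $M_k\ge k!$.

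For (b) in $C^M$, take $t\le c\rho^4$ and $g$ as in Definition~\ref{def:omega} with $|g(t)|\ge\omega(c\rho^4)/2$. Extend $g$ by zero to the left. By the Leibniz rule, $G(\tau):=g(\tau/2)^2$ satisfies $|G^{(k)}|\le2^{-k}(k+1)M_k\le M_k$ on $(-\infty,2t]$. Set
\[
\varphi(x):=G\Big(2t\big[1-(4|x|^2/\rho^2-2)^2\big]\Big).
\]
This function has the required support. Along a unit-speed line through a point of the support, the nonconstant Taylor coefficients $a_1,\dots,a_4$ of the argument satisfy $\sum|a_i|\le Kt/\rho^4\le1$. The $k$th Taylor coefficient of $\varphi$ is therefore bounded by $\mu_k$ times that of $(1-\sum|a_i|\tau^i)^{-1}$, and hence by $\mu_k$. Thus $\|\varphi\|_X\le1$. Finally, $\max\psi\ge g(t)^2$ and $|\psi'|\le M_1$, so $\int\psi\ge g(t)^4/M_1$.
\end{IEEEproof}

\section{Problem Setup}
A plant $P=(f,h)$ is a system
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),
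\end{equation}
where $x$ and $u$ lie in the closed unit balls of $\R^n$ and $\R^m$. The designer knows a nominal plant $P_0=(f_0,h_0)$ of class $X$, with $f_0(0,0)=0$, $h_0(0)=0$ and linearization $(A,B,C)$. The true plant is an unknown element of
\[
\Pe:=\{(f,h):\ \|f-f_0\|_X\le\varepsilon,\ \|h-h_0\|_X\le\varepsilon\}.
\]
A model error can move the equilibrium. We specify the desired equilibrium by $E(y,u)=0$, where $E$ is a known linear map with values in $\R^m$.

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable, the pair $(C,A)$ is observable, and the map $(\xi,v)\mapsto(A\xi+Bv,E(C\xi,v))$ is invertible.
\end{assumption}
A suitable $E$ always exists, because observability makes $(\xi,v)\mapsto(C\xi,v)$ injective on the $m$-dimensional kernel of $[A\ B]$. Typical choices are $E(y,u)=u$ and $E(y,u)=y$.

Assumption~\ref{ass} is in force from now on, and $\varepsilon>0$ is sufficiently small. Each $P\in\Pe$ then has a unique \emph{target} $(x_P,u_P)$ in a fixed neighborhood of the origin, defined by $f(x_P,u_P)=0$ and $E(h(x_P),u_P)=0$. Its norm is at most $K\varepsilon$. Write
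\[
W(t):=|(x(t)-x_P,\,u(t)-u_P)|,\qquad W_0:=|(x(0)-x_P,\,u_P)|.
\]

\begin{definition}\label{def:scheme}
In a \emph{scheme}, each packet specifies a measurable input signal, which the controller node applies until the next packet arrives. A fixed signal is applied before the first packet. Whether a packet is sent at time $t$, and which one, is determined by the readings up to $t$. A \emph{continuous} sensor reads $y$ on $[0,t]$. A \emph{sampled} sensor reads $y$ on $[0,t]\cap\{0,\delta,2\delta,\dots\}$, for some $\delta>0$ chosen by the designer.

Given $\gamma>0$, the scheme is \emph{$\gamma$-stabilizing} if there is $\alpha\in\mathcal K_\infty$ with the following property. For every $P\in\Pe$ and $|x(0)|\le\varepsilon$, the closed-loop run exists for all $t\ge0$, the number $N(t)$ of transmissions in $[0,t]$ is finite, and
\begin{equation}\label{eq:goal}
W(t)\le\alpha(W_0)e^{-\gamma t}.
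\end{equation}
\end{definition}

\begin{remark}
There is no restriction on memory or computation. A deterministic implementation of the architecture of~\cite{ZCS} with fixed initial node states is a scheme, since the sensor can compute what the controller node will do after each packet. Every sampled scheme is also a continuous scheme.
\end{remark}

\begin{lemma}\label{lem:same}
Suppose that the input of one run, applied to another plant and initial state, produces the same readings on $[0,t]$. Then the two runs have the same transmission times and packets on $[0,t]$.
\end{lemma}
\begin{IEEEproof}
Otherwise there is a first time at which the transmissions differ, because both runs have finitely many on $[0,t]$. The inputs agree before that time, so the readings agree up to and including it. This contradicts Definition~\ref{def:scheme}.
\end{IEEEproof}

For one robustness statement we add disturbances of norm at most $\nu$ to both equations in~\eqref{eq:plant}. Unless $\nu$ is mentioned, it is zero.

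\section{Main Results}
\subsection{Sampled sensors}
We first reduce the plant to a discrete-time system whose state is measured and whose target is zero. Take $\delta=1/(2\ell)$, with the integer $\ell\ge n$ so large that the sampled linearization is controllable and observable and $\int_0^\delta e^{At}dt$ is invertible.

The input is held at zero on $[0,1/2]$. Afterwards, time is divided into \emph{blocks} of length one. If $u$ was the last value held, a block applies $u+v_1,\dots,u+v_\ell$ for time $\delta$ each, and then holds $u+v_0$ for time $1/2$. From the readings $y_0,\dots,y_\ell$ of a hold at a value $u$, the sensor forms
\begin{equation}\label{eq:z}
z:=Y\big(E(y_0,u),\ y_1-y_0,\ \dots,\ y_\ell-y_{\ell-1}\big)\in\R^{n+m}.
\end{equation}
We use increments $(v_0,\dots,v_\ell)=Zv$, and call $v\in\R^{n+m}$ the \emph{command} of the block. The fixed matrices $Y$ and $Z$ are chosen in the next lemma.

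For $C^r$, let $d=\lceil r\rceil-1$. For a Gevrey class, let $d\ge1$ be any integer and put $r=d+1$ in the next two lemmas. Their constants $K$ do not depend on this choice of $d$.

\begin{lemma}\label{lem:lift}
Let $X$ be $C^r$ or a Gevrey class. There are $Y$ and $Z$ such that the following statements hold, uniformly over $\Pe$, while $W$, $|v|$ and $\nu$ remain below a fixed small constant.
\begin{enumerate}
\item[(a)] At the end of a hold, $|z|\le K(W+\nu)$ and $W\le K(|z|+\nu)$. During the next block, $W\le K(|z|+|v|+\nu)$.
\item[(b)] The next value of $z$ is $z^+=F_P(z,v)+O(\nu)$, where $F_P(0,0)=0$. Near zero, the equation $z^+=F_P(z,v)$ is equivalent to $v=\Psi_P(z,z^+)$. Both maps are bounded in $C^{1+\beta}$, and $D\Psi_P(0)\to\Gamma_0:=D\Psi_{P_0}(0)$ as $\varepsilon\to0$.
\item[(c)] The Taylor polynomial of degree $d$ of $\Psi_P$ at zero has error at most $\exp(Kd^K)|w|^r$ at $w$.
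\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\nu=0$, and let $\chi=(x,u)$ at the start of a hold. The nominal derivative of the argument of $Y$ with respect to $\chi$ sends $(\xi,\eta)$ to $E(C\xi,\eta)$ and the vectors
\[
Ce^{jA\delta}\Big(\int_0^\delta e^{At}dt\Big)(A\xi+B\eta),\qquad 0\le j<\ell.
\]
It is injective by Assumption~\ref{ass}. Let $Y$ be a left inverse. On a fixed ball, $\chi\mapsto z$ then has derivative close to the identity for every $P\in\Pe$. It is a coordinate chart, and it vanishes at the target.

By controllability, the nominal derivative of the next $\chi$ with respect to $(v_0,\dots,v_\ell)$ is onto. Let $Z$ be a right inverse. Then $\partial_vF_P$ is close to the identity, and inverting $(z,v)\mapsto(z,F_P(z,v))$ defines $\Psi_P$. The matrix $D\Psi_P(0)$ depends continuously on the linearization at the target. Gronwall's inequality gives (a) and the terms in $\nu$.

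The maps are built by a fixed number of flows, compositions and local inversions. These operations preserve bounds in H\"older classes of order greater than one. This proves (b), and also (c) for $C^r$.

For a Gevrey class a crude estimate suffices. Each operation turns a bound $H\ge1$ on the derivatives up to order $k$ into a bound $(Kk^kH)^{k+1}$. For compositions this follows from Fa\`a di Bruno's formula. For a flow or an inverse $g$, that formula gives a linear equation for $D^jg$, $2\le j\le k$, with a uniformly bounded solution operator. Its right-hand side has at most $k^k$ terms, each containing at least two lower derivatives of $g$ of total order $j$. Induction gives $\|D^jg\|\le K(Kk^kH)^{j-1}$. Starting with $k=d+1$ and $H=K^kM_k$ proves (c).
\end{IEEEproof}

The command $\Psi_P(z,0)$ would reach the target exactly. The following procedure approximates it with one packet. Its parameters are a scale $s\in(0,1)$ and an estimate $\Gamma$ of $D\Psi_P(0)$, both known to the two nodes.

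List the $J=(d+1)^{2(n+m)}$ points of the grid $\{0,1/d,\dots,1\}^{2(n+m)}$ as $(\zeta_{2i-1},\zeta_{2i})$, $1\le i\le J$, where $\zeta_j\in\R^{n+m}$. Put $\zeta_0=0$.
\begin{itemize}
\item \emph{Probe.} The controller applies the commands $v^j=s\Gamma(\zeta_{j-1},\zeta_j)$, $1\le j\le2J$. The value of $z$ is $z_0$ at the start, and the sensor records $z_1,\dots,z_{2J}$.
\item \emph{Fit.} The sensor finds a polynomial map $\widehat\Psi$ of degree at most $d$ that minimizes $\sum_i|\widehat\Psi(z_{2i-1}/s,z_{2i}/s)-v^{2i}|^2$. In case of ties it takes the minimum-norm solution.
\item \emph{Steer.} The sensor transmits $v=\widehat\Psi(z_{2J}/s,0)$, which is applied in the next block.
\end{itemize}

\begin{lemma}\label{lem:fit}
There are constants $K_1$ and $H_d\le\exp(Kd^K)$ such that, if
\begin{equation}\label{eq:small}
|z_0|/s+\|\Gamma-D\Psi_P(0)\|+s^\beta+\nu/s\le1/H_d,
\end{equation}
then $|v|\le K_1s$, and $W\le Ks$ throughout the procedure. Moreover, its final value $z$ and the matrix $\Gamma^+:=D\widehat\Psi(0)/s$ satisfy
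\begin{equation}\label{eq:gain}
|z|+s\|\Gamma^+-D\Psi_P(0)\|\le H_d(s^r+\nu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\|p\|_1$ be the sum of the absolute coefficients of a polynomial $p$ of degree at most $d$. The tensor-product Lagrange formula bounds $\|p\|_1$ by $K^d$ times the maximum of $|p|$ on the grid. On $[-2,2]^{2(n+m)}$, both $p$ and its gradient are bounded by $K^d\|p\|_1$. Consequently, for a suitable $c$,
\begin{equation}\label{eq:norming}
\|p\|_1\le K^d\max_i|p(w_i)|
\end{equation}
whenever each $w_i$ lies within $c^d$ of the $i$th grid point.

Compare $z_j=F_P(z_{j-1},v^j)+O(\nu)$ with the identity $s\zeta_j=F_P(s\zeta_{j-1},\Psi_P(s\zeta_{j-1},s\zeta_j))$. Lemma~\ref{lem:lift}(b) and induction give
\[
|z_j-s\zeta_j|\le K^j\big(|z_0|+s\|\Gamma-D\Psi_P(0)\|+s^{1+\beta}+\nu\big).
\]
Since $J$ is polynomial in $d$, a suitable $H_d$ in~\eqref{eq:small} places $w_i=(z_{2i-1},z_{2i})/s$ within $c^d$ of the grid points.

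Let $p(w)$ be the Taylor polynomial of $\Psi_P$ evaluated at $sw$. Since $v^{2i}=\Psi_P(sw_i)+O(\nu)$, its residuals are at most $b:=\exp(Kd^K)(s^r+\nu)$. Least squares is an orthogonal projection, so $|(\widehat\Psi-p)(w_i)|\le\sqrt J\,b$. By~\eqref{eq:norming}, $\|\widehat\Psi-p\|_1\le K^d\sqrt J\,b$. Evaluation and differentiation give
\[
|v-\Psi_P(z_{2J},0)|+s\|\Gamma^+-D\Psi_P(0)\|\le\exp(Kd^K)(s^r+\nu).
\]
Enlarging $H_d$ yields~\eqref{eq:gain}. By~\eqref{eq:small}, $H_d(s^r+\nu)\le s$, so $|v|\le K_1s$. The bound on $W$ follows from Lemma~\ref{lem:lift}(a).
\end{IEEEproof}

The converse rests on a different mechanism. An error in the output map conceals an error in the state, which instability then amplifies.

\begin{lemma}\label{lem:advs}
Suppose that $A$ is not Hurwitz. Every $\gamma$-stabilizing sampled scheme has a run with infinitely many transmission times $0<t_1<t_2<\cdots$, where $t_k\le Kr^k$ if $X=C^r$ and $\log t_k\le K2^k$ if $X=C^M$.
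\end{lemma}
\begin{IEEEproof}
\emph{Expansion.} Add a small positive multiple of $x$ to $f_0$, if necessary, so that its linearization has an eigenvalue with positive real part. This vector field stays fixed. All output maps below vanish at zero, so the target is the origin.

Split $\R^n$ into the unstable and center-stable subspaces. For some $\lambda>0$, they carry norms in which the linear flow grows at rate at least $3\lambda$ and at most $\lambda$, respectively. Let $\|\cdot\|$ be the maximum of the two component norms. Choose a ball $\mathcal U$ about $(0,0)$ on which the state Jacobian differs from its value at the origin by at most $\lambda/2$.

Consider two solutions with the same input that stay in $\mathcal U$, and let $\Delta$ be their difference. The cone in which the unstable component of $\Delta$ has the larger norm is invariant. Indeed, on its boundary the two components grow at rates at least $5\lambda/2$ and at most $3\lambda/2$. If $\Delta(0)$ lies in the unstable subspace, it follows that
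\begin{equation}\label{eq:expand}
\|\Delta(t'')\|\ge e^{\lambda(t''-t')}\|\Delta(t')\|\qquad(t''\ge t'\ge0).
\end{equation}
We use initial states $\xi e_u$, where $e_u$ is a fixed unstable vector with $\|e_u\|=1$ and $\xi\in[\xi_0,2\xi_0]$. Take $\xi_0>0$ so small that~\eqref{eq:goal} keeps all runs in $\frac12\mathcal U$.

\emph{Induction hypothesis.} At stage $k$ we have an output map $h_k$ and an initial state $\xi_ke_u$. Their run has $k$th positive transmission time $t_k$. The origin and the states sampled on $[0,t_k]$ have mutual distances at least $\rho_k$ in $\|\cdot\|$. We start with $h_0$, $t_0=0$ and $\rho_0=\xi_0$.

Let $b_k$ be the reciprocal of the bound in Lemma~\ref{lem:bump}(a) for $\lfloor t_k/\delta\rfloor+2$ points with mutual $\|\cdot\|$-distances at least $\rho_k/2$. Put $a_k=c2^{-k}b_k$, with $c$ so small that $a_k\le\rho_k^{1+\beta}/4$.

\emph{Candidates.} Keep the input on $[0,t_k]$ fixed and increase $\xi$ from $\xi_k$. By~\eqref{eq:expand}, the displacement of the trajectory is largest at $t_k$. As long as it is at most $a_k$, the trajectory remains in $\mathcal U$. The displacement reaches $a_k$ for some $\xi\le\xi_k+a_k$. For any integer $Q$, we can thus choose $Q$ values of $\xi$ whose displacements at $t_k$ have norms $ia_k/Q$, $1\le i\le Q$. Their states at $t_k$ have mutual distances at least $a_k/Q$.

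For each of these values, the origin and the displaced sample points remain $\rho_k/2$-separated. Correct $h_k$ so that it vanishes at the origin and returns the original readings at the displaced points. By Lemma~\ref{lem:bump}(a), the correction has norm at most $Ka_k/b_k\le2^{-k-1}\varepsilon$. By Lemma~\ref{lem:same}, the resulting $Q$ candidates send the same packets through $t_k$. Any two of them therefore have the same input until one transmits again.

\emph{Selection.} Put
\[
T=\lambda^{-1}\log(KQ/a_k),\qquad \rho_{k+1}=(1-e^{-\lambda\delta})\frac{a_k}{2Q}.
\]
By~\eqref{eq:expand} and the boundedness of $\mathcal U$, at most one candidate is silent on $(t_k,t_k+T)$. Discard it.

Next, fix sampling times $t'<t''$ with $t_k<t''\le t_k+T$. At most one candidate is silent on $(t_k,t'')$ and satisfies $\|x(t'')-x(t')\|<\rho_{k+1}$. For two such candidates we would have
\[
2\rho_{k+1}>\|\Delta(t'')\|-\|\Delta(t')\|\ge(1-e^{-\lambda\delta})\|\Delta(t'')\|\ge2\rho_{k+1}.
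\]
The same holds with $x(t')$ replaced by zero. Discard these candidates as well.

At most $K(1+t_k+T)^2$ candidates have been discarded. Since $T$ is logarithmic in $Q$, one survives when $Q=\lceil K'(t_k+\log(1/a_k))^2\rceil$ and $K'$ is large. It satisfies the induction hypothesis at stage $k+1$, with $t_{k+1}<t_k+T$.

\emph{Limit.} The maps $h_k$ converge in $X$ to a map within $\varepsilon$ of $h_0$. The numbers $\xi_k$ converge in $[\xi_0,2\xi_0]$. Under the input of stage $k$, every later pair $(h_j,\xi_j)$ gives the same readings on $[0,t_k]$. By continuity, so does the limit. Its run transmits at every $t_k$, by Lemma~\ref{lem:same}.

Put $L_k=\log(1/\rho_k)$. Then $L_{k+1}\ge(1+\beta)L_k$ and $t_{k+1}-t_k\le KL_{k+1}$. Hence $t_k\le KL_k$ and $k\le K\log L_k$. Substituting the values of $a_k$ and $Q$ gives
\[
L_{k+1}\le rL_k+K\log L_k\quad\text{for }C^r,\qquad L_{k+1}\le KL_k^2\quad\text{for }C^M.
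\]
Since $\sum_k(\log L_k)/L_k<\infty$, the first recursion gives $L_k\le Kr^k$. The second gives $\log L_k\le K2^k$.
\end{IEEEproof}

We can now state the first main result. All bounds on $N(t)$ below hold for every $t\ge3$.

\begin{theorem}\label{thm:s}
Let Assumption~\ref{ass} hold, let $\gamma>0$, and let $\varepsilon>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] If $X=C^r$, there is a $\gamma$-stabilizing sampled scheme whose runs all satisfy
\[
N(t)\le\frac{\log t+2\log\log t}{\log r}+K.
\]
Its nodes store a bounded number of reals. Its packets carry at most $n+m$ reals and are at least one time unit apart. Under disturbances of sufficiently small size $\nu$, this spacing is preserved and
\begin{equation}\label{eq:iss}
W(t)\le KW_0e^{-\gamma t}+K\nu.
\end{equation}
\item[(b)] If $X$ is a Gevrey class of order $\sigma\ge1$, there is a $\gamma$-stabilizing sampled scheme whose runs all satisfy $N(t)\le K\log\log t$.
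\item[(c)] If $A$ is not Hurwitz, every $\gamma$-stabilizing sampled scheme, with any sampling period, has a run such that
\[
N(t)\ge\frac{\log t}{\log r}-K\quad\text{if }X=C^r,\qquad
N(t)\ge\frac{\log\log t}{\log2}-K\quad\text{if }X=C^M.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (c) follows from Lemma~\ref{lem:advs}.

\emph{Scheme for (a).} Put $\theta=1/(4H_d)$, and take $\varepsilon$ so small that $\|\Gamma_0-D\Psi_P(0)\|\le\theta$. For a small scale $s=e^{-L}$, define
\[
T(s)=\lceil L/(\log L)^2\rceil,\qquad s^+=s^re^{\Lambda T(s)},
\]
where $\Lambda$ is a large constant. A \emph{cycle} at scale $s$ probes, fits and steers with $\Gamma=\Gamma_0$, projecting the steering command onto the ball of radius $K_1s$. It then waits for $T(s)$ blocks with command zero. After the steering block and after each waiting block, the sensor tests the triggering condition
\begin{equation}\label{eq:trigger}
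|z|>\theta s^+.
\end{equation}
If it holds, the sensor transmits the scale $|z|/\theta$, and a new cycle starts at once at that scale. If the wait ends without such an event, both nodes start a cycle at scale $s^+$ without communicating. Initially, from time $1/2$ on, the scheme waits indefinitely and tests~\eqref{eq:trigger} with $s^+=0$.

Every cycle thus starts with $|z|\le\theta s$. The claims about memory, packet size and spacing are immediate.

\emph{Stability.} If $\nu\le\theta s$ and $s$ is small, Lemma~\ref{lem:fit} applies and the projection is inactive. If $\nu>\theta s$, the Lipschitz bound on $F_P$ gives $|z|\le K\nu$ throughout probing and steering. In both cases $W\le K(s+\nu)$ during these phases, and $|z|\le K(s^r+\nu)$ after them. Each waiting block starts with $|z|\le\theta s^+$. Hence $W\le K(s^++\nu)$ during the wait, and the next scale is at most $K(s^++\nu)$.

A cycle lasts at most $2J+1+T(s)=o(L)$ time units, and $s^+=s^{r-o(1)}$. The scales $s_j$ and starting times $\tau_j$ therefore satisfy, for small $s_j$,
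\[
s_{j+1}\le\tfrac12s_je^{-\gamma(\tau_{j+1}-\tau_j)}+K\nu,\qquad
W(t)\le Ks_je^{-\gamma(t-\tau_j)}+K\nu\quad(\tau_j\le t<\tau_{j+1}).
\]
If the first cycle starts at time $1/2$, then $s_0\le K(W_0+\nu)$. Otherwise $z=0$ at every earlier test, so $W\le K\nu$ from time $1/2$ until it starts, and $s_0\le K\nu$. For small $\varepsilon$ and $\nu$, induction keeps all quantities in the range of Lemma~\ref{lem:lift} and proves~\eqref{eq:iss}.

\emph{Count.} Let $\nu=0$. After steering and during the wait, $|z|\le H_ds^rK^{T(s)}\le\theta s^+$ if $\Lambda$ is large. Thus~\eqref{eq:trigger} fires only to start the first cycle, and each cycle uses one further packet. The numbers $L_j=\log(1/s_j)$ obey
\[
L_{j+1}\ge rL_j\big(1-K/(\log L_j)^2\big).
\]
They grow at least geometrically, so the product of the last factors is bounded away from zero. Hence $L_j\ge cr^j$, and cycle $j$ lasts at least $cr^j/(j+1)^2$. If $N(t)\ge j+3$, this cycle has ended by time $t$. Thus $r^j\le Kt(j+1)^2$, which gives the bound in (a).

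\emph{Scheme for (b).} Begin as in (a), with $r=4$ and $d=3$, and perform one procedure at scale $s_0\le KW_0$. (If $W_0=0$, nothing is ever sent.) Include $\Gamma^+$ in this and every later steering packet, and use it in the next probe. Pass immediately to the scale $s_1=s_0^2$. By~\eqref{eq:gain}, the cycle with $s=s_1$ starts with
\begin{equation}\label{eq:inv}
|z|/s+\|\Gamma-D\Psi_P(0)\|\le s^{1/2}.
\end{equation}
From then on, a cycle at scale $s=e^{-L}$ uses degree $d=\lfloor L^a\rfloor$, waits $\lceil L\rceil$ blocks, and passes to $s^+=s^{d/2}$. Choose $a>0$ so small that $J$ and $\log H_d$ are at most $K\sqrt L$.

For small $s$, \eqref{eq:inv} implies~\eqref{eq:small}. During the wait, $|z|\le K^{L+1}H_ds^{d+1}\le s^{d-K}$. The error of $\Gamma^+$ is at most $H_ds^d$. Since $d$ is large, \eqref{eq:inv} holds again at scale $s^+$.

For $j\ge1$ we have $L_{j+1}\ge L_j^{1+a/2}$, and cycle $j$ lasts between $L_j$ and $2L_j$. This gives $N(t)\le K\log\log t$. During the probing and steering of cycle $j\ge1$, and during the preceding wait, we have $W\le Ks_j$ and $t\le L_j/(2\gamma)$. Hence $W\le Ks_j^{1/2}e^{-\gamma t}\le Ks_0e^{-\gamma t}$. The first procedure has bounded duration and satisfies $W\le Ks_0$, so~\eqref{eq:goal} holds.
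\end{IEEEproof}

\begin{remark}
Some hypothesis on $A$ is needed in (c). If $A$ is Hurwitz and $E(y,u)=u$, the zero input is $\gamma$-stabilizing for small $\gamma$. If $A$ has an eigenvalue with positive real part, the proof of (c) perturbs only the output map, so exact knowledge of the dynamics does not help.
\end{remark}

\subsection{Continuous sensors}
A continuous sensor can collect infinitely many derivatives in one short probe. What remains unknown afterwards is measured by $\omega$.

\begin{lemma}\label{lem:jet}
Let $X=C^M$. Suppose that the input is held at $\bar u$, and that both nodes know a sufficiently small $s>0$ with $W\le s$. Put $\tau=s^{1/(8n)}$. There is a procedure of duration $s+\tau$, using one packet of at most $2nm$ reals, that keeps $W\le Ks^{1/2}$ and ends with
\[
W\le K\omega(K\tau)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Output derivatives.} We use polynomial inputs of degree less than $2n$. Their jets $\eta=(u,\dot u,\dots,u^{(2n-1)})$ extend the plant to the autonomous system with vector field
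\[
G(x,\eta)=(f(x,\eta_0),\eta_1,\dots,\eta_{2n-1},0).
\]
The output derivatives are the Lie derivatives $y^{(k)}=\mathcal L_G^kh(x,\eta)$. For $|\eta|\le1$,
\begin{equation}\label{eq:lie}
|\mathcal L_G^kh|\le K^{k+1}M_k.
\end{equation}
To see this, expand $\mathcal L_G^kh$ as a polynomial with nonnegative coefficients in the partial derivatives of $G$ and $h$. The orders of the derivatives in each monomial sum to $k$. By polarization, a derivative of order $j$ is bounded by $K^{j+1}j!\,\mu_j$. The factors $\mu_j$ in a monomial have product at most $\mu_k$. The remaining sum is the corresponding Lie derivative at zero for the analytic majorant $K/(1-K\sum_iw_i)$, and is at most $K^{k+1}k!$.

\emph{Probe.} Fix a sequence $(\eta^j)_{j\ge0}$ that is dense in the unit ball of jets. Divide $[0,s)$ into consecutive intervals of lengths $2^{-j-1}s$. On the $j$th interval, apply the polynomial with initial jet $(\bar u,0,\dots,0)+s^{1/2}\eta^j$. The state moves by at most $Ks^{3/2}$.

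The sensor selects a plant $\tilde P\in\Pe$ and a starting state that reproduce the output of the probe and satisfy the starting bound $W\le s$ for $\tilde P$. The true pair is one such choice. Let $x$ and $\tilde x$ be the true and selected states at the end of the probe, so that $|\tilde x-x_{\tilde P}|\le2s$. All right derivatives of the two outputs agree at the start of every interval. Passing to subsequences gives
\begin{equation}\label{eq:jets}
\mathcal L_G^kh(x,\eta)=\mathcal L_{\tilde G}^k\tilde h(\tilde x,\eta)
\quad\text{for all }k\ge0\text{ and }|\eta-(\bar u,0,\dots,0)|\le s^{1/2}.
\end{equation}

\emph{Steering the selected plant.} Reset time to zero. Let $(\tilde A,\tilde B)$ be the linearization of $\tilde P$ at its target. It is controllable, uniformly over $\Pe$. For $|\xi|\le3s$, choose vectors $\xi_i=O(s)$, linear in $\xi$, such that $\sum_{i<n}(-\tilde A)^i\tilde B\xi_i=-\xi$. There is a unique $v(\vartheta)$, equal to $(1-\vartheta)^n$ times a polynomial of degree less than $n$, with
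\[
\int_0^1\frac{\vartheta^i}{i!}v(\vartheta)\,d\vartheta=\tau^{-i-1}\xi_i\qquad(0\le i<n),
\]
because the associated Gram matrix is positive definite. Its coefficients are $O(\tau^{-n}s)$. Under $u(t)=u_{\tilde P}+v(t/\tau)$, variation of constants and the series of $e^{-\tilde At}$ give
\[
\xi+e^{-\tilde A\tau}\big(\tilde x(\tau)-x_{\tilde P}\big)=\tilde x(0)-x_{\tilde P}+O(\tau s+\tau^{-2n}s^2).
\]
The error is $o(s)$. As a function of $\xi$, the left side thus maps the ball $|\xi|\le3s$ continuously into itself. At a Brouwer fixed point, $\tilde x(\tau)=x_{\tilde P}$. The sensor transmits the corresponding polynomial $u$.

\emph{The true plant.} The function $u-u_{\tilde P}$ and its derivatives are $O(\tau^{-3n}s)=O(s^{5/8})$ on $[0,\tau]$. Hence $W\le Ks^{1/2}$, and~\eqref{eq:jets} applies to the initial jet of $u$. The difference $g=y-\tilde y$ vanishes at zero with all its derivatives. By~\eqref{eq:lie} and rescaling, $|g|\le K\omega(K\tau)$ on $[0,\tau]$. Extend $g$ by zero to the left. The Landau--Kolmogorov inequality gives $|g^{(j)}(\tau)|\le K\omega(K\tau)^{1/2}$ for $0\le j\le n$.

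At time $\tau$, the input equals $u_{\tilde P}$, its derivatives of orders $1,\dots,n-1$ vanish, and $\tilde P$ is at its target. Therefore the map
\[
(x,u)\mapsto\big(E(h(x),u),\ \mathcal L_fh(x,u),\ \dots,\ \mathcal L_f^nh(x,u)\big)
\]
has norm at most $K\omega(K\tau)^{1/2}$ at $(x(\tau),u_{\tilde P})$. This map vanishes at the true target. On a fixed neighborhood of the origin, its derivative is uniformly close to
\[
(\xi,v)\mapsto\big(E(C\xi,v),\ C(A\xi+Bv),\ \dots,\ CA^{n-1}(A\xi+Bv)\big),
\]
which is injective. The bound on $W$ follows.
\end{IEEEproof}

Against a continuous sensor, the adversary must preserve whole output curves. We let it alter the vector field only inside a ball that the state has not yet entered.

\begin{lemma}\label{lem:advc}
Suppose that $A$ has two real eigenvalues $\lambda_1\ge\lambda_2$, counted with algebraic multiplicity, and that $\lambda_1\ge0$. Put $\lambda^-=\max\{0,-\lambda_2\}$. Let $X$ be $C^r$ or a non-quasianalytic $C^M$. Every $\gamma$-stabilizing scheme has a run with infinitely many transmission times $t_k\le KL_k$, where $L_k\to\infty$ and
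\[
L_k\le Kq^k,\quad q:=2(r+1)(1+\lambda^-/\gamma),\quad\text{for }C^r;\qquad
L_{k+1}\le K\Omega(KL_k)\quad\text{for }C^M.
\]
\end{lemma}
\begin{IEEEproof}
Increase the entry $\lambda_1$ slightly in a real Schur form of $A$, and keep the names $A$ and $\lambda_1$. This changes $f_0$ by a linear map of $X$-norm at most $\varepsilon/2$. Call the new field $f^{0}$. Now $\lambda_1>\lambda_2$, so there are real left eigenvectors $w_1,w_2$ and vectors $b_1,b_2$ such that $(w_ib_j)$ is the identity matrix. All further perturbations will vanish near $x=0$, and $h=h_0$ throughout. The target is therefore the origin. Fix $x(0)\ne0$ so small that $\alpha_0:=\alpha(|x(0)|)$ is as small as required below.

\emph{An adjoint solution.} Suppose that $\|R(t)\|\le K\alpha_0^\beta e^{-\beta\gamma t}$. For $i=1,2$, the equation $\dot p=-p(A+R(t))$ has a solution such that
\begin{equation}\label{eq:adj}
|e^{\lambda_it}p(t)-w_i|\le K\alpha_0^\beta\qquad(t\ge0).
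\end{equation}
This is a standard dichotomy argument (cf.~\cite{Co}). Choose $\kappa\in(0,\beta\gamma)$ so that $(\lambda_i+\kappa)I-A$ has no eigenvalue on the imaginary axis. The substitution $p=e^{-\lambda_it}(w_i+e^{-\kappa t}\hat p)$ gives
\[
\dot{\hat p}=\hat p\big((\lambda_i+\kappa)I-A\big)-(e^{\kappa t}w_i+\hat p)R(t).
\]
The constant-coefficient part has a bounded Green operator on bounded functions on $[0,\infty)$. For small $\alpha_0$, the contraction principle gives a solution with $|\hat p|\le K\alpha_0^\beta$.

\emph{Candidates.} At stage $k$, suppose that the run of $f^k$ has $k$th positive transmission time $t_k$, and that $|x(t)|>\rho_k$ on $[0,t_k]$. Start with $t_0=0$ and $\rho_0=|x(0)|/2$. Take $\varphi$ and $\psi$ from Lemma~\ref{lem:bump}(b) with $\rho=\rho_k$, and put
\[
f_\theta=f^k+c2^{-k}(\theta_1b_1+\theta_2b_2)\varphi(x)\quad(\theta\in[0,1]^2),\qquad a_k=2^{-k}\int\psi\le\rho_k.
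\]
Here $c$ makes the norm of the perturbation at most $2^{-k-2}\varepsilon$. By Lemma~\ref{lem:same}, all the runs $x_\theta$ agree through $t_k$.

\emph{Separation.} Suppose that the runs of $\theta$ and $\theta'$ are silent on $(t_k,t)$, and that $|x_\theta(t)|\le\rho_k/2$. Choose $i$ to maximize $|\theta_i-\theta_i'|$. We claim that
\begin{equation}\label{eq:sep}
|x_\theta(t)-x_{\theta'}(t)|\ge ca_k|\theta_i-\theta_i'|\min\{1,e^{\lambda_it}\}.
\end{equation}
The two inputs agree before $t$, so the difference $\Delta=x_\theta-x_{\theta'}$ satisfies
\[
\dot\Delta=(A+R)\Delta+c2^{-k}\varphi(x_\theta)\sum_j(\theta_j-\theta_j')b_j,\qquad\Delta(0)=0.
\]
Here $A+R$ is the state Jacobian of $f_{\theta'}$ averaged between the two states. Both runs obey~\eqref{eq:goal}, so $R$, extended by zero after $t$, satisfies the hypothesis of~\eqref{eq:adj}. For small $\alpha_0$, the scalar $p(\tau)\sum_j(\theta_j-\theta_j')b_j$ has constant sign and modulus at least $\frac12e^{-\lambda_i\tau}|\theta_i-\theta_i'|$. Integrating the derivative of $p\Delta$ gives
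\[
|\Delta(t)|\ge c2^{-k}|\theta_i-\theta_i'|\int_0^te^{\lambda_i(t-\tau)}\varphi(x_\theta(\tau))\,d\tau.
\]
The radius $|x_\theta|$ crosses $[\rho_k/2,\rho_k]$ at bounded speed, so $\int_0^t\varphi(x_\theta)\,d\tau\ge c\int\psi$. This proves~\eqref{eq:sep}.

\emph{Selection.} Restrict $\theta$ to the $Q^2$ points of $\{1/Q,2/Q,\dots,1\}^2$. Choose a large $K'$, a small $c'$ and a large $K''$, in that order, and set
\[
T=\frac1\gamma\log\frac{K'}{a_k},\qquad
\rho_{k+1}=\frac{c'a_ke^{-\lambda^-T}}{Q},\qquad
Q=\Big\lceil\frac{K''Te^{\lambda^-T}}{a_k}\Big\rceil.
\]
Every run satisfies $|x(T)|\le a_k/K'\le\rho_k/2$. In particular, $T>t_k$.

First discard the candidates that are silent on $(t_k,T)$. If two of them have the same $\theta_2$, then~\eqref{eq:sep} with $i=1$ shows that their values of $\theta_1$ differ by at most $1/4$. At most $Q(Q/4+1)\le Q^2/2$ candidates are discarded.

Next discard each candidate for which there is $t\le T$ such that $|x_\theta(t)|\le\rho_{k+1}$ and the run is silent on $(t_k,t)$. Suppose that two distinct candidates have such times within $\rho_{k+1}$ of each other. At the earlier time, their states are within $K\rho_{k+1}$, since speeds are bounded. By~\eqref{eq:sep}, they are at least $ca_ke^{-\lambda^-T}/Q$ apart. This is impossible for small $c'$. Hence at most $T/\rho_{k+1}+1<Q^2/2$ further candidates are discarded.

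A surviving candidate defines $f^{k+1}$. It transmits at a time $t_{k+1}<T$, and $|x|>\rho_{k+1}$ on $[0,t_{k+1}]$.

\emph{Limit.} The fields $f^k$ converge in $X$ to a field within $\varepsilon$ of $f_0$. The limit agrees with $f^k$ wherever $|x|>\rho_k$, so its run transmits at every $t_k$. With $L_k=\log(1/\rho_k)$, we have $t_k\le KL_k$ and
\[
2L_k\le L_{k+1}\le2(1+\lambda^-/\gamma)\log(1/a_k)+K\log\log(1/a_k).
\]
For $C^r$, Lemma~\ref{lem:bump}(b) gives $L_{k+1}\le qL_k+K\log L_k$, and hence $L_k\le Kq^k$. For $C^M$, it gives $L_{k+1}\le K\Omega(KL_k)$.
\end{IEEEproof}

\begin{remark}
This adversary preserves the past state trajectory. Lemma~\ref{lem:advc} therefore remains valid when the sensor reads the full state and the target is known.
\end{remark}

\begin{theorem}\label{thm:c}
Let Assumption~\ref{ass} hold, let $\gamma>0$, and let $\varepsilon>0$ be sufficiently small. For each class below, there is a $\gamma$-stabilizing continuous scheme whose runs all satisfy the stated upper bound on $N(t)$. If $A$ has two real eigenvalues, counted with multiplicity and at least one of them nonnegative, then every $\gamma$-stabilizing scheme has a run that satisfies the stated lower bound. The number $q$ is defined in Lemma~\ref{lem:advc}.
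\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
$X$ & Lower bound & Upper bound\\ \hline
$C^r$ & $\log t/\log q-K$ & $(\log t+2\log\log t)/\log r+K$\\
non-quasianalytic $C^M$ & $\frac12\Omega^*(t)-K$ & $2\Omega^*(t)+K$\\
Gevrey of order $\sigma>1$ & $\log^*t-K$ & $\log^*t+K$\\
quasianalytic $C^M$ & none claimed & $2$
\end{tabular}
\end{center}
\end{theorem}
\begin{IEEEproof}
The first row follows from Theorem~\ref{thm:s}(a) and Lemma~\ref{lem:advc}.

\emph{Scheme for $C^M$.} Hold $u=0$ on $[0,1/2]$ and form $z$ as in~\eqref{eq:z}. Lemma~\ref{lem:lift}(a) applies because $C^M$ embeds in $C^2$. If $z=0$, the plant is at its target and nothing is sent. Otherwise, transmit $s_0=K|z|$, so that $W\le s_0\le KW_0$, and apply Lemma~\ref{lem:jet}. In a quasianalytic class this reaches the target exactly, and the final input value is held forever. Two packets have been used, and~\eqref{eq:goal} holds with $\alpha(W_0)=KW_0^{1/2}$.

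In the non-quasianalytic case, after the procedure at scale $s_j=e^{-L_j}$ put
\[
s_{j+1}=\omega\big(Ks_j^{1/(8n)}\big)^{1/4}.
\]
Then $W\le Ks_{j+1}^2$ and $L_{j+1}\ge c\,\Omega(cL_j)\ge2L_j$. Hold the final input value for time $c_1L_{j+1}$. For a small constant $c_1\le1/(8\gamma)$, Gronwall's inequality keeps $W\le s_{j+1}$. Both nodes then start the next procedure without communicating.

Procedure $j$ ends by time $2+2c_1L_j$. During it and the preceding hold, $W\le Ks_j^{1/2}\le Ks_j^{1/4}e^{-\gamma t}$. Thus~\eqref{eq:goal} holds with $\alpha(W_0)=KW_0^{1/4}$. For $j\ge1$, packet number $j+2$ is sent after time $c_1L_j$.

\emph{Counting iterations.} For this scheme, $\ell_j=cL_j$ satisfies $\ell_{j+1}\ge c^2\Omega(\ell_j)$. Since $\Omega(L)\ge c^{-4}L$ for large $L$, we get $\ell_{j+2}\ge\Omega(\ell_j)$. This gives $N(t)\le2\Omega^*(t)+K$.

For the run of Lemma~\ref{lem:advc}, $\ell_k=KL_k$ satisfies $t_k\le\ell_k$ and, for large $k$, $\ell_{k+1}\le K^2\Omega(\ell_k)\le\Omega(\Omega(\ell_k))$. This gives $N(t)\ge\frac12\Omega^*(t)-K$.

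In the Gevrey case, \eqref{eq:gev} turns the two recursions into $L_{j+1}\ge e^{cL_j}$ and $L_{k+1}\le e^{KL_k}$. For large arguments, these imply $\frac c2L_{j+1}\ge\exp(\frac c2L_j)$ and $2KL_{k+1}\le\exp(2KL_k)$. Comparison with iterated exponentials gives the third row.
\end{IEEEproof}

The two theorems decide when communication can stop despite a model error.

\begin{corollary}
Under the eigenvalue condition of Theorem~\ref{thm:c}, a $\gamma$-stabilizing scheme with finitely many transmissions in every run exists if and only if $X$ is a quasianalytic class $C^M$. If $A$ is not Hurwitz, no such sampled scheme exists for any of the classes considered, including the analytic one.
\end{corollary}

The upper bounds extend to large sets of initial states. Conditions (i) and (ii) below play the roles of the finite-time observer and the nominal stabilizer in~\cite{ZCS}.

\begin{corollary}\label{cor:large}
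Suppose in addition that $P_0$ is defined and locally Lipschitz on $\R^n\times\R^m$, and allow states and inputs outside the unit balls. Let $\mathcal S\subset\R^n$ be compact, and assume that:
\begin{enumerate}
\item[(i)] for some integer $T\ge1$ and some bounded input on $[0,T]$, the nominal solutions from $\mathcal S$ exist, and any two with the same output have the same final state;
\item[(ii)] each of these final states can be steered arbitrarily close to zero by bounded inputs.
\end{enumerate}
Then there are $\varepsilon,\varepsilon',R'>0$ with the following property. The upper bounds on $N(t)$ in both theorems can be achieved with one extra transmission and with $W(t)\le Ke^{-\gamma t}$, for all $x(0)\in\mathcal S$ and all locally Lipschitz plants that restrict to an element of $\Pe$ and differ from $P_0$ by at most $\varepsilon'$ on the ball of radius $R'$. Here $K$ may depend on $\mathcal S$.
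\end{corollary}
\begin{IEEEproof}
Fix $\varepsilon$ for the local scheme. By (ii) and compactness, there are $\rho>0$ and finitely many inputs of rational duration such that the $\rho$-ball around each final state is steered by one of them into $\{|x|<\varepsilon/2\}$.

For large $j$, two nominal solutions in (i) whose outputs differ by at most $1/j$ at all multiples of $1/j!$ end within $\rho/2$ of each other. Otherwise, a convergent subsequence of initial states would contradict (i). Take $j$ also so large that the steering durations and the local sampling period are multiples of $1/j!$.

Apply the input in (i). The sensor selects a nominal solution that minimizes the largest mismatch with these samples, and transmits the index of its steering input. For large $R'$ and small $\varepsilon'$, continuous dependence shows that the true state then reaches $\{|x|\le\varepsilon\}$. Both nodes start the local scheme at that time.
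\end{IEEEproof}

\section{Application}
We specialize the results to the two plants studied in~\cite{ZCS}.

\subsection{Linear plants with unmodeled nonlinearities}
Let $P_0$ be a controllable, observable and non-Hurwitz linear system. If the model is exact, the single command $\Psi_{P_0}(z,0)$ reaches the origin. If the model has an arbitrarily small $C^2$ error, Theorem~\ref{thm:s} shows that the optimal count for a sampled sensor is $(1+o(1))\log_2t$. Faster sampling does not improve the leading constant, and neither does a smaller required decay rate.

The batch reactor benchmark has two positive real eigenvalues, so $\lambda^-=0$. With $C^2$ errors, even a sensor that reads its full state continuously needs $\log t/\log6-K$ transmissions in the worst case.

\subsection{Attitude regulation without velocity measurements}
Near the identity, let $e$ be the vector part of the attitude quaternion and $w$ the angular velocity. The nominal model is
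\[
\dot e=\tfrac12\big(\sqrt{1-|e|^2}\,w+e\times w\big),\qquad\dot w=u,\qquad y=e.
\]
After rescaling the state, it belongs to every $C^r$, and to every Gevrey class with sufficiently large $R$. Its linearization consists of three double integrators. Assumption~\ref{ass} holds with $E(y,u)=y$, and all six eigenvalues are zero, so both theorems apply in full.

In particular, a small unknown $C^r$ torque, which may include a bias, is rejected exponentially with $(1+o(1))\log t/\log r$ transmissions from sampled attitude readings. The lower bounds concern the whole class $\Pe$, which also permits errors in the kinematics and the output map.

\section{Conclusion}
Under the stated spectral conditions, the communication needed for local exponential stabilization with an inexact model is governed by the smoothness of the plant and by how the output is read. For sampled sensors and $C^r$ plants, the optimal count is asymptotic to $\log t/\log r$, and a locally input-to-state stable scheme with a minimum inter-transmission time attains it. Among the classes considered, finite communication survives model error only with continuous sensing and quasianalytic plants.

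The results have the following limitations: 1) the counts assume exact readings, exact clocks, real-valued packets and a lossless channel without delay; 2) the scheme of Lemma~\ref{lem:jet} selects a model from an infinite-dimensional set, so it establishes what is possible without giving a practical algorithm; 3) the continuous lower bound does not cover linearizations whose non-decaying modes are all oscillatory, or which have only one real eigenvalue; and 4) the leading constants remain open in the entries marked $\Theta$.

\begin{thebibliography}{99}
\bibitem{MA} L.~A. Montestruque and P.~J. Antsaklis, ``On the model-based control of networked systems,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{LL} J.~Lunze and D.~Lehmann, ``A state-feedback approach to event-based control,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{HD} W.~P.~M.~H. Heemels and M.~C.~F. Donkers, ``Model-based periodic event-triggered control for linear systems,'' \emph{Automatica}, vol.~49, 2013.
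\bibitem{ZCS} X.~Zhu, P.~Casau, and C.~Silvestre, ``Model-based event-triggered implementation of hybrid controllers using finite-time convergent observers,'' arXiv:2411.09307, 2024.
\bibitem{GA} E.~Garcia and P.~J. Antsaklis, ``Model-based event-triggered control for systems with quantization and time-varying network delays,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{DPT} C.~De Persis, R.~Postoyan, and P.~Tesi, ``Event-triggered control from data,'' arXiv:2208.11634, 2022.
\bibitem{ST} F.~Solowjow and S.~Trimpe, ``Event-triggered learning,'' \emph{Automatica}, vol.~117, 2020.
\bibitem{HYU} K.~Hashimoto, Y.~Yoshimura, and T.~Ushio, ``Learning self-triggered controllers with Gaussian processes,'' arXiv:1909.00178, 2019.
\bibitem{KK} I.~Karafyllis and M.~Krstic, ``Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
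\bibitem{HKH} B.~Han, V.~Kostina, and B.~Hassibi, ``Quantized online LQR,'' arXiv:2604.11930, 2026.
\bibitem{ShT} H.~Shim and A.~R. Teel, ``Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback,'' \emph{Automatica}, vol.~39, 2003.
\bibitem{BL} R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{BWW} R.~Brent, S.~Winograd, and P.~Wolfe, ``Optimal iterative processes for root-finding,'' \emph{Numer. Math.}, vol.~20, 1973.
\bibitem{KT} H.~T. Kung and J.~F. Traub, ``Optimal order of one-point and multipoint iteration,'' \emph{J. ACM}, vol.~21, 1974.
\bibitem{Su} H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol.~12, 1979.
\bibitem{SW} E.~D. Sontag and Y.~Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.
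\bibitem{Ho} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Co} W.~A. Coppel, \emph{Dichotomies in Stability Theory}. Springer, 1978.
\end{thebibliography}

\end{document}
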